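# The Query Complexity of Nash Policies in Weighted Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov potential game, independent policy gradient reaches an approximate Nash policy in time polynomial in the number of agents. The guarantee extends to *weighted* Markov potential games at the price of a factor that depends on the weights. Can a better analysis, or a better algorithm, remove this factor? We show that it cannot, and we determine what is achievable instead. Fix the number of states and the discount factor. With $n$ agents, $A$ actions per agent and arbitrary weights, the query complexity of finding an $\epsilon$-Nash policy is
$$\exp\Big(\Theta\big(\sqrt{n\log A\,\log(1/\epsilon)}\big)\Big),$$
provided that $\epsilon$ is below a constant and $n\gtrsim\log^2\!A\,\log(1/\epsilon)$. The lower bound holds for mixed policies in games with one state. At constant accuracy, weighted potential games therefore lie strictly between exact potential games and general games. Policy gradient is far from optimal in this class: with exact gradients and any common step sizes, it can need $2^{n/4}$ iterations.

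## 1 Introduction

The joint action space of a multi-agent system grows exponentially with the number of agents. In general games this cost is unavoidable. Even with one state and two actions per agent, finding a Nash equilibrium of small constant accuracy takes $2^{\Omega(n)}$ payoff queries [2, 7, 13].

Markov potential games (MPGs) are a prominent exception. Leonardos, Overman, Panageas and Piliouras [11] and Zhang, Ren and Li [17] proved that independent policy gradient converges in MPGs at a rate polynomial in $n$ and $1/\epsilon$. Later work sharpened the rates and the sample complexity [8, 15].

Following Monderer and Shapley [12], Leonardos et al. also define weighted MPGs, in which a deviation by agent $i$ changes the potential by $w_i$ times the change in that agent's value. They remark that their convergence theorem carries over, with the weights entering as multiplicative constants. For fixed weights this is harmless. However, bounded rewards place no limit on the ratio $W=\max_i w_i/\min_i w_i$, and the definition of an $\epsilon$-Nash policy does not mention the weights.

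**Model and Informal Statement of Results.** This leads to the following question.

> *Does the existence of a weighted potential suffice to find approximate Nash policies efficiently?*

We count queries to the rewards and transitions. The answer is negative, although a weighted potential does give a large saving over general games.

**Theorem 1.1 (Query Complexity (Informal)).** *Fix the number of states and the discount factor, and let $\Lambda=\sqrt{n\ln A\,\ln(1/\epsilon)}$.*

a. *A deterministic algorithm that does not know the weights finds an $\epsilon$-Nash policy of every weighted MPG with $A\,e^{O(\Lambda)}$ queries (Theorem 3.3).*

b. *If $\epsilon$ is below a constant and $n\gtrsim \ln^2\!A\,\ln(1/\epsilon)$, every randomized algorithm needs $e^{\Omega(\Lambda)}$ queries. This holds even if it knows the weights and can query policy gradients to exponential precision (Theorem 4.5).*

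In the range of part (b) we have $A=e^{O(\Lambda)}$, so the bounds match. For two actions and small constant $\epsilon$, the picture is as follows.

| Class of games | Query complexity |
|---|---|
| Exact potential | $\mathrm{poly}(n)$ |
| Weighted potential | $2^{\Theta(\sqrt n)}$ (this paper) |
| General | $2^{\Theta(n)}$ [13] |

**Theorem 1.2 (The Role of the Weights (Informal)).**

a. *For every $\delta>0$ there is an $\epsilon>0$ for which $W^{1-\delta}$ queries are necessary, with only $O(\log^2W)$ agents. Linear dependence on $W$ is achievable (Corollary 4.6).*

b. *Independent policy gradient with exact gradients can need $2^{n/4}$ iterations to reach constant accuracy, for every sequence of common step sizes (Theorem 5.2).*

**Technical Overview.** The algorithm considers potential gains at dyadic scales. At each scale it either searches a neighborhood exhaustively and recurses once, or recurses twice. Movement penalties that tighten with the scale keep most neighborhoods small. The square root comes from balancing the size of the neighborhoods against the number of doublings.

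In the lower bound, agents form levels of geometrically decreasing weight. Each level must play a sequence of random words, and it learns each word only when the next level completes a sequence of its own. With $d$ levels there are exponentially many words in $d$, and hiding them takes order $d$ agents per level. The main difficulty is to exclude mixed equilibria in which a word is only partly matched. Two extra agents per level do this by making play move forward along the sequence, move backward, or restart.

**Other Works on the Complexity of Potential Games.** The closest result is due to Babichenko and Rubinstein [3]. For mixed equilibria of exact potential games, they prove a $2^{\Omega(\sqrt n)}$ communication and query bound with two actions, and a $2^{\Omega(n)}$ query bound with 30 actions. Both require exponentially small $\epsilon$, as they must in exact potential games. Skopalik and Vöcking [14] prove hardness for multiplicative approximations of *pure* equilibria in congestion games. We know of no earlier superpolynomial query bound for mixed equilibria of weighted potential games at constant additive accuracy, and of no earlier subexponential upper bound that is uniform in the weights.

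Several of our ingredients have precedents. A hidden ridge flanked by a backward slope appears in [3, 10, 16], concentration over groups of players in [3, 7], and sequential revelation of random directions in [6]. Our penalties are inspired by Ekeland's principle [9] and by gradient flow trapping [4]. Caragiannis et al. [5] process the players of a congestion game by scale. Anagnostides et al. [1] use long induced paths in the hypercube to slow down fictitious play, and Section 5 uses a weighted path of this kind.

## 2 Preliminaries

**Markov Games.** There are $n$ agents and $S$ states, and each agent has at most $A\ge2$ actions. Rewards satisfy $R_i(s,a)\in[-1,1]$. The transition kernel is $P$, the discount factor is $\gamma\in[0,1)$, and the initial distribution is $\rho$. Policies are stationary, and agents randomize independently. We write $V^i_s(\pi)$ for the expected discounted reward of agent $i$ from state $s$. A subscript $\rho$ denotes the average over $s\sim\rho$.

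**Definition 1 ($\epsilon$-Nash Policy).** A profile $\pi$ is an $\epsilon$-Nash policy if $V^i_\rho(\pi_i',\pi_{-i})\le V^i_\rho(\pi)+\epsilon$ for all $i$ and $\pi_i'$.

A best response can be chosen deterministic and optimal from all states at once. Hence accuracy $\epsilon/S$ under uniform $\rho$ gives accuracy $\epsilon$ from every initial state.

**Definition 2 (Weighted MPG [11]).** A Markov game is a weighted MPG if there are weights $w_i>0$ and functions $\Phi_s$ such that, for every state and every unilateral deviation,
$$\Phi_s(\pi_i',\pi_{-i})-\Phi_s(\pi)=w_i\big(V^i_s(\pi_i',\pi_{-i})-V^i_s(\pi)\big).$$

**Queries.** A *model query* $(s,a)$ returns all rewards $R_i(s,a)$ and the distribution $P(\cdot\mid s,a)$. One such query simulates one step of a sampled trajectory. Computation between queries is not counted.

Our hard instances have one state, and we state the lower bounds for $\gamma=0$. For any other $\gamma$, they hold with $(1-\gamma)\epsilon$ in place of $\epsilon$.

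For these instances we allow a stronger oracle. A *gradient query with tolerance $\tau$* submits a mixed profile $\pi$ and receives $\mathbb E_{a_{-i}\sim\pi_{-i}}R_i(a_i,a_{-i})$ for all $i$ and $a_i$. Each entry may have an arbitrary error of size at most $\tau$, except that the answer is exact when $\pi$ is deterministic. Gradient queries thus include model queries.

## 3 An Algorithm for Arbitrary Weights

All policies in this section are deterministic. Let $\bar\epsilon=(1-\gamma)\epsilon/2$, assume $\bar\epsilon\le1/2$, and set $\varphi=(1-\gamma)\Phi_\rho/2$. Changing one agent at a time gives
$$|\varphi(\pi)-\varphi(\pi')|\le\sum_{i:\pi_i\ne\pi_i'}w_i. \tag{1}$$
We assume here that the weights are known. Appendix A removes this assumption.

**Scales and Penalties.** Let $m>0$ be a real parameter. Put $H_k=2^{-k}\sum_iw_i$, and let $k^*$ be the first index with $H_{k^*}\le\bar\epsilon\min_iw_i/2$. Write $r_{k,i}=mw_i/H_k$. Agent $i$ is *light* at scale $k$ if $r_{k,i}<1$. Set $x_{k,i}=0$ for light agents and $x_{k,i}=\bar\epsilon\sqrt{r_{k,i}}/8$ for the others.

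Define pseudometrics by $d_0=0$ and
$$d_{k+1}(\pi,\pi')=d_k(\pi,\pi')+\frac{H_k}{m}\sum_{i:\pi_i\ne\pi_i'}x_{k,i}.$$
An agent that is not light contributes $\bar\epsilon w_i/(8\sqrt{r_{k,i}})$ to this increment, and $r_{k,i}$ doubles at each scale. Summing the geometric series gives
$$d_k(\pi,\pi')\le\frac{\bar\epsilon}{2}\sum_{i:\pi_i\ne\pi_i'}w_i. \tag{2}$$

A set $J$ of agents is *admissible* at scale $k$ if it contains no light agent and $\sum_{i\in J}x_{k,i}\le m$. A scale $k<k^*$ is *cheap* if
$$\sum_{i\text{ light}}w_i\le H_{k+1}\qquad\text{and}\qquad Z_k:=\sum_{J\text{ admissible}}A^{|J|}\le A^{2m}.$$
Otherwise it is *expensive*.

**The Procedure.** The procedure $\mathrm{Solve}(k,\pi)$ has three cases.

1. If $k=k^*$, test whether $\pi$ is $\epsilon$-Nash. If it is, halt the whole algorithm and output $\pi$. Otherwise return a unilateral deviation that gains more than $\epsilon$.
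2. If $k$ is expensive, return $\mathrm{Solve}(k+1,\mathrm{Solve}(k+1,\pi))$.
3. If $k$ is cheap, let $\pi^1$ maximize
$$g(\pi')=\varphi(\pi')-\varphi(\pi)-d_{k+1}(\pi,\pi')$$
over profiles that differ from $\pi$ on an admissible set. Return $\mathrm{Solve}(k+1,\pi^1)$.

**Lemma 3.1 (Progress).** *If $\mathrm{Solve}(k,\pi)$ returns $\pi^2$, then*
$$\varphi(\pi^2)-\varphi(\pi)-d_k(\pi,\pi^2)>H_k.$$

*Proof.* We use downward induction on $k$. At $k^*$, a deviation by agent $i$ raises $\varphi$ by more than $\bar\epsilon w_i$, so (2) gives the claim. At an expensive scale, add the two inductive inequalities, then use the triangle inequality and $d_k\le d_{k+1}$.

At a cheap scale, induction and the triangle inequality give $g(\pi^2)>g(\pi^1)+H_{k+1}$. Obtain $\tilde\pi$ from $\pi^2$ by resetting all light agents to their policies in $\pi$. By (1),
$$g(\tilde\pi)\ge g(\pi^2)-H_{k+1}>g(\pi^1).$$
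So the set on which $\tilde\pi$ differs from $\pi$ is not admissible. This set contains no light agent, and therefore $(d_{k+1}-d_k)(\pi,\pi^2)>H_k$. Adding $g(\pi^2)>g(\pi^1)\ge g(\pi)=0$ proves the claim. ∎

**Lemma 3.2 (Few Expensive Scales).** *There are $O(n\ln(1/\bar\epsilon)/m)$ expensive scales.*

*Proof.* We have
$$\sum_k\frac1{H_k}\sum_{i\text{ light at }k}w_i=\frac1m\sum_i\sum_{k:\,r_{k,i}<1}r_{k,i}\le\frac{2n}{m}.$$
Hence the first condition for being cheap fails at no more than $4n/m$ scales.

For admissible $J$ we have $A^{|J|}\le A^m\prod_{i\in J}A^{1-x_{k,i}}$. Thus
$$\log_AZ_k\le m+\sum_{i\text{ not light}}\log_A\big(1+A^{1-x_{k,i}}\big).$$
Fix an agent $i$. Once it stops being light, $x_{k,i}$ is at least $\bar\epsilon/8$ and grows by a factor $\sqrt2$ per scale. There are $O(\ln(1/\bar\epsilon))$ such scales with $x_{k,i}\le2$, and at each of them its summand is at most $2$. Its remaining summands total $O(1)$. The second condition fails only when the sum over agents exceeds $m$, so it fails at $O(n\ln(1/\bar\epsilon)/m)$ scales. ∎

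**Theorem 3.3 (Formal Theorem 1.1, part (a)).** *Let $\bar\epsilon=(1-\gamma)\epsilon/2\le1/2$. There is a deterministic algorithm that, without knowing the weights, finds a deterministic $\epsilon$-Nash policy of every weighted MPG using*
$$SA\cdot\exp\Big(O\big(\sqrt{n\ln A\,\ln(1/\bar\epsilon)}\big)\Big)$$
*model queries. The implied constant is absolute.*

*Proof.* Call $\mathrm{Solve}(0,\pi)$ for any $\pi$. By (1) and Lemma 3.1, this call cannot return. So it halts with an $\epsilon$-Nash policy.

Let $\bar\Lambda=\sqrt{n\ln A\ln(1/\bar\epsilon)}$ and choose $m=\bar\Lambda/\ln A$. By Lemma 3.2, there are $e^{O(\bar\Lambda)}$ calls at each scale. A call at $k^*$ needs at most $nAS$ queries.

At a cheap scale, query every $(s,a)$ in which $a$ differs from $\pi(s)$ on an admissible set. This takes at most $SZ_k\le Se^{2\bar\Lambda}$ queries, and it determines the values of all profiles in the maximization. Subsets of admissible sets are admissible, so the differences of $\varphi$ follow by changing one agent at a time.

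Call a cheap scale *idle* if only the empty set is admissible. Such a scale needs no queries. At every other cheap scale, some agent has $1\le r_{k,i}\le(8m/\bar\epsilon)^2$, so there are $O(n\ln(2+m/\bar\epsilon))$ of them. Both this number and $n$ are polynomial in $\bar\Lambda$. This proves the bound for known weights. Appendix A handles unknown weights at the cost of a factor $O(n^2)$, which is absorbed as well. ∎

## 4 A Matching Lower Bound

Throughout this section and Appendix B, $K$ is a sufficiently large absolute constant, and the constants in $O(\cdot)$ do not depend on $K$. Let $b\ge2$ be an integer, let $m$ be a positive multiple of $16$, and put $L=K^7b$. The actions are $0,\dots,A-1$.

**One Level.** A level has $3m+2$ agents. Two of them are *gates*. A gate is *off* if it plays $0$ and *on* otherwise. The others form three *registers* of $m$ agents each, numbered $0,1,2$.

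We are given *keys* $s_0,\dots,s_{b+1}\in\{0,\dots,A-1\}^m$. Key $j$ belongs to register $j\bmod 3$. The keys are *separated* if any two keys of the same register differ in more than $m/4$ positions. For $0\le t\le b$, *pair $t$* consists of keys $t$ and $t+1$.

Let $y_j$ be the fraction of positions in which the register of key $j$ agrees with $s_j$. Define
$$h_j=\max\{0,16y_j-15\},\qquad \chi_j=\min\{1,\max\{0,3h_j-1\}\},$$
with $h_j=\chi_j=0$ for indices out of range. For $0\le t\le b$, put
$$f_t=h_th_{t+1}(1-h_{t+2}),\qquad g_t=(1-h_{t-1})h_th_{t+1},\qquad c_t=\chi_t\chi_{t+1}(1-\chi_{t+2}).$$
Finally, let
$$I=\sum_tf_t,\quad \sigma=h_0h_1,\quad M^+=\sum_t(t+1)f_t,\quad M^-=\sum_t(b+1-t)g_t,\quad Y=\sum_{t\ge1}g_ty_{t-1}.$$
Thus $I$ detects that some pair is being played, and $\sigma$ detects pair $0$. The term $M^+$ favors later pairs, $M^-$ favors earlier pairs, and $Y$ guides the free register to the preceding key.

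The gates select among three potentials:
$$U=\begin{cases}K(y_0+y_1)&\text{if no gate is on},\\ L(2\sigma-1)+K^6M^-+K^4Y&\text{if exactly one gate is on},\\ L(4I-2)+K^3M^+&\text{if both gates are on}.\end{cases}$$
The other levels will enter through coefficients $\alpha_t,\beta_t\ge0$ with $\alpha_t+\beta_t\le1$ and $\beta_b=0$. The potential seen by one level is
$$G=U+\sum_{t=0}^bc_t\,(\alpha_t+\beta_ty_{t+2}). \tag{3}$$

A function is *$C$-Lipschitz* if no register agent can change it by more than $C/m$.

**Lemma 4.1 (Regularity).** *Suppose that the keys are separated.*

a. *We have $\sum_tf_t=\sum_tg_t\le1$, $\sum_tc_t\le1$ and $-2L\le G\le3L$.*

b. *The function $Y$ and the sum in (3) are $O(1)$-Lipschitz, and $G$ is $O(L)$-Lipschitz.*

c. *The mixed second difference of $G$ in two agents from different registers is $O(L/m^2)$.*

*These statements remain true if $h_j$ and $\chi_j$ are replaced by zero for any set of keys.*

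*Proof.* Consider a set of profiles in which at most one agent per register varies. By separation, each register has at most one key whose $h_j$ is nonzero somewhere on this set. These keys form at most two pairs, and if they form two, the pairs are consecutive. If they form none, the sums in (a) vanish. Otherwise let $t$ be the lowest pair. Then
$$\sum_j f_j=\sum_j g_j=h_{t+1}(h_t+h_{t+2}-h_th_{t+2})\le1,$$
and likewise for $\sum_j c_j$. The range of $G$ follows.

Only $O(1)$ terms of $G$ are nonzero on the set. Each is a coefficient times a product of three $O(1)$-Lipschitz functions with values in $[0,1]$, one for each register. The coefficients are $O(L)$ in $G$, and they equal $1$ in $Y$ and in the sum in (3). This gives (b) and (c). ∎

Given a mixed profile, write $D_j=1-\mathbb Ey_j$. Key $j$ is *locked* if $D_j\le L^{-3}$, and a pair is locked if both of its keys are. The next lemma says that a level can rest only at its last pair, or at a pair where it receives almost no guidance toward the next key. It is proved in Appendix B.

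**Lemma 4.2 (Equilibria of One Level).** *Suppose that the keys are separated and $m\ge K\ln L$. Consider a mixed profile in which no gate can raise $\mathbb EG$ by more than $L^{-6}$, and no register agent can raise it by more than $L^{-6}/m$. Then some pair $t$ is locked and satisfies*
$$\Pr[c_t=1]\ge1-3e^{-m/2592},\qquad\text{and either }t=b\text{ or }\beta_t<\frac1{10L}.$$

**The Game.** Take $d$ levels, numbered $1,\dots,d$, and let $\lambda=1/(5L)$. A *node* is a string $v$ over $\{0,\dots,b-1\}$ of length less than $d$. Each node has its own keys $s^v_0,\dots,s^v_{b+1}$, where $s_0^v$ and $s^v_1$ are the zero word. These keys define functions $U^v,c^v_t,y^v_j$ of the actions at level $|v|+1$.

For $y\in[0,1]$, set $F_v(y)=y$ when $|v|=d$. For nodes $v$, set
$$F_v(y)=\lambda\Big(2L+U^v+\sum_{t<b}c^v_t\,F_{vt}(y^v_{t+2})+c^v_b\,y\Big).$$
This is a function of levels $|v|+1,\dots,d$. It is affine in $y$ with slope $\lambda c_b^v$. The potential of the game is $\Phi=F_\emptyset(0)$.

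Suppose that every node has separated keys. Induction and Lemma 4.1 show that $F_v\in[0,1]$, and that $F_v=\lambda(2L+G)$ for a function $G$ of the form (3) once $y$ and the deeper levels are fixed.

Give each gate at level $k$ the weight $KL\lambda^k$, and give each register agent at that level the weight $KL\lambda^k/m$. Agent $i$ at level $k$ can change $F_v$, for $|v|=k-1$, by at most $w_i/\lambda^{k-1}$. Each step toward the root multiplies this bound by $\lambda$, because $\sum_tc_t\le1$. So agent $i$ can change $\Phi$ by at most $w_i$. The rewards
$$R_i(a)=\frac{\Phi(a)-\Phi(0,a_{-i})}{w_i} \tag{4}$$
therefore lie in $[-1,1]$ and define a weighted MPG with one state.

**Lemma 4.3 (Every Equilibrium Reveals the Last Key).** *Suppose that every node has separated keys, $m\ge K\ln(dL)$ and $\epsilon\le L^{-8}$. In every $\epsilon$-Nash policy, the key $s^\emptyset_{b+1}$ is locked.*

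*Proof.* We select indices $t_1,t_2,\dots$ by applying Lemma 4.2 to successive levels. Suppose that $t_1,\dots,t_{k-1}<b$ have been selected, and let $v=t_1\cdots t_{k-1}$. Let $E$ be the event that the corresponding functions $c_{t_1},\dots,c_{t_{k-1}}$ along this path all equal $1$. This event depends only on levels $1,\dots,k-1$, and
$$\Pr[E^c]\le3de^{-m/2592}\le L^{-8}/2.$$

On $E$, the potential $\Phi$ equals $\lambda^{k-1}F_v(y)$ plus a function of levels $1,\dots,k-1$. The argument $y$ also depends only on those levels. So an agent $i$ at level $k$ can raise $\lambda^{k-1}\mathbb EF_v(y)$ by at most
$$w_i(\epsilon+2\Pr[E^c])\le2w_iL^{-8}.$$

Average $F_v(y)$ over all levels other than $k$. By independence, the result is $\lambda(2L+G)$ with $G$ of the form (3). For $t<b$, its coefficients satisfy
$$\beta_t=\lambda\,\mathbb Ec_b^{vt}\ \text{ if }k<d,\qquad \beta_t=1\ \text{ if }k=d.$$
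Since $2KL^{-7}\le L^{-6}$, Lemma 4.2 applies and supplies $t_k$.

Stop at the first $k$ with $t_k=b$. Such a $k$ exists, because $\beta_t=1$ for all $t<b$ at level $d$. If $k>1$, then at level $k-1$ we had
$$\beta_{t_{k-1}}=\lambda\,\mathbb Ec^v_b\ge\lambda/2=1/(10L),$$
contrary to Lemma 4.2. Hence $k=1$, and pair $b$ of the root is locked. ∎

**Lemma 4.4 (The Last Key Is Hidden).** *Suppose that $m\ge K\ln(dL)$, $\epsilon\le L^{-8}$ and $2b^d\le A^{m/30}$. Any randomized algorithm that finds an $\epsilon$-Nash policy in each of these games with probability at least $1/10$ needs at least $b^d$ gradient queries of tolerance $2A^{-m/12}$.*

*Proof.* Draw the keys $s^v_j$ with $j\ge2$ independently and uniformly, and call them *secrets*. Their number $N$ satisfies $b^d\le N\le2b^d$. Number them in the order of $\mathrm{list}(\emptyset)$, where
$$\mathrm{list}(v)=\mathrm{list}(v0),\,s^v_2,\,\mathrm{list}(v1),\,s^v_3,\,\dots,\,\mathrm{list}(v(b-1)),\,s^v_{b+1},$$
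and the list is empty when $|v|=d$. Obtain $\Phi^{(j)}$ from $\Phi$ by setting $h=\chi=0$ for all secrets numbered above $j$.

We claim that $\Phi^{(j)}$ depends only on the first $j+1$ secrets. Apart from its own $h$ and $\chi$, a secret $s^v_{t+2}$ occurs in at most two places. In $Y^v$, it is multiplied by the function $h$ of a later secret. As the argument of $F_{vt}$, it is multiplied by the function $\chi$ of the immediately preceding secret, if there is one. To see this, consider two cases.

- If $|vt|<d$, it is multiplied by $c^{vt}_b$. This contains the $\chi$ of its predecessor $s^{vt}_{b+1}$.
- If $vt=t_1\cdots t_d$, it is multiplied by every $c_{t_k}$ along the path. Its predecessor is $s^{t_1\cdots t_{k-1}}_{t_k+1}$ for the last $k$ with $t_k\ge1$, and $c_{t_k}$ contains the $\chi$ of that key. If there is no such $k$, it is the first secret.

This proves the claim.

Fix the coins of an algorithm that makes $N-1$ queries, and treat its output as query $N$. Answer query $j$ using $\Phi^{(j-1)}$ in (4). By the claim, query $j$ is then independent of secrets $j,\dots,N$.

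Say that an action profile *exposes* a secret if the corresponding register differs from it in at most $m/4$ positions. By the entropy bound on binomial sums, a fixed profile exposes a given secret with probability at most
$$e^{0.563m}(A-1)^{m/4}A^{-m}\le A^{-m/6}.$$
Apply Markov's inequality and a union bound. Except with probability $N^2A^{-m/12}\le A^{-m/60}$, every query $j$ puts mass at most $A^{-m/12}$ on profiles that expose one of the secrets $j,\dots,N$. Call this the good event. The same estimate shows that all nodes have separated keys with probability at least $1-2N^2A^{-m/6}\ge1/2$.

Suppose that the keys are separated and the good event holds. If a profile exposes none of the secrets $j,\dots,N$, then $\Phi$ and $\Phi^{(j-1)}$ agree on it and on all its unilateral deviations. Both potentials give rewards in $[-1,1]$, by Lemma 4.1. So each answer has error at most $2A^{-m/12}$, and answers to deterministic queries are exact. The output exposes the last secret with probability less than $1/2$. That key is therefore not locked, and by Lemma 4.3 the output is not $\epsilon$-Nash.

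Now let the oracle give the above answer whenever it is valid, and the exact answer otherwise. Conditional on separation, the algorithm succeeds with probability at most $2A^{-m/60}<1/10$. Averaging over the coins yields a fixed game on which it succeeds with probability less than $1/10$. ∎

**Theorem 4.5 (Formal Theorem 1.1, part (b)).** *There are absolute constants $C,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $A\ge2$ and $n\ge C\ln^2\!A\,\ln(1/\epsilon)$, and put $\Lambda=\sqrt{n\ln A\ln(1/\epsilon)}$. Suppose that a randomized algorithm finds an $\epsilon$-Nash policy with probability at least $1/10$ in every one-state weighted MPG with $n$ agents and $A$ actions. Then it needs at least $e^{\Lambda/144}$ gradient queries of tolerance $e^{-\Lambda/144}$, even if it knows the weights.*

*Proof.* Put $\ell=\ln(1/\epsilon)$ and $b=\lfloor\epsilon^{-1/8}K^{-7}\rfloor$. For small $\epsilon_0$,
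$$\ell/9\le\ln b\le\ln L\le\ell/8.$$
Let $m$ be the least multiple of $16$ that is at least $m_0=\sqrt{n\ell/\ln A}$, and let $d=\lfloor n/(4m)\rfloor$. The assumption on $n$ gives
$$\max\big\{\ell\sqrt{C\ln A},\,(Cn)^{1/4}\big\}\le m_0\le n/\sqrt{C\ln^3A}.$$
For large $C$, it follows that $m\le2m_0\le n/4$ and $m\ge K\ln(dL)$. Moreover,
$$\frac{\Lambda}{144}=\frac{n}{16m_0}\cdot\frac\ell9\le d\ln b\le\frac{n\ell}{32m}\le\frac{m\ln A}{32}.$$
Thus $2b^d\le A^{m/30}$. Also, $2A^{-m/12}\le2e^{-\Lambda/12}\le e^{-\Lambda/144}$.

The construction uses $d(3m+2)\le n$ agents. Add agents with zero rewards and no influence, and apply Lemma 4.4. The weights do not depend on the secrets. ∎

**Corollary 4.6 (Formal Theorem 1.2, part (a)).** *For every $\delta>0$ there is an $\epsilon>0$ such that, for arbitrarily large $W$, finding an $\epsilon$-Nash policy needs $W^{1-\delta}$ model queries in two-action games with weight ratio $W$ and $O_\delta(\log^2W)$ agents. Conversely, $O(n^2ASW/\bar\epsilon)$ model queries always suffice.*

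*Proof.* Fix $b$ with $\ln b/\ln(5K^7b)>1-\delta$, and let $A=2$ and $\epsilon=L^{-8}$. As $d\to\infty$, Lemma 4.4 applies with $m=\Theta_\delta(d)$. The weight ratio is $W=m(5L)^{d-1}$, so $b^d\ge W^{1-\delta}$ for large $d$.

For the converse, repeatedly apply a deterministic best response that gains more than $\epsilon$. By (1), there are at most $nW/\bar\epsilon$ such steps. Each takes at most $nAS$ queries. ∎

## 5 Policy Gradient with Exact Gradients

Theorem 4.5 covers every sample-based method, including the stochastic policy gradient method of [11]. It does not cover infinitely precise gradients at mixed policies. We therefore treat the exact update
$$\pi_i^{(j+1)}=\mathrm{Proj}\big(\pi_i^{(j)}+\eta_j\nabla_{\pi_i}V^i_\rho(\pi^{(j)})\big)\tag{PGA}$$
directly, where $\mathrm{Proj}$ is the Euclidean projection onto the simplex. For this update we obtain a larger bound from a simpler game.

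**A Weighted Path.** Take $d\ge2$ levels of four agents, each with two actions. Agents at level $k$ have weight $4^{-k}$, and $\mathrm{dist}$ is the Hamming distance with these weights. Define sequences of levels by
$$B_d=(d),\qquad B_k=(k,B_{k+1},k,B_{k+1},k).$$
Start at the zero profile and read $B_1$. At each entry $k$, flip the action of the next agent of level $k$ in cyclic order. This gives a path $a^0,\dots,a^T$ with $T=2^{d+1}-3\ge2^d$. Let $i_t$ be the agent that moves from $a^{t-1}$ to $a^t$, and let $\ell_t$ be the weighted length of the path up to $a^t$. Any three consecutive movers are distinct.

**Lemma 5.1 (No Shortcuts).** *For all $t,t'$, we have $|\ell_t-\ell_{t'}|\le6\,\mathrm{dist}(a^t,a^{t'})$. Flipping an agent of level $k$ at $a^t$ gives either $a^{t\pm1}$ or a profile at distance at least $4^{-k-1}$ from the path.*

*Proof.* By induction, $B_k$ has weighted length at most $6\cdot4^{-k}$. A segment of $B_1$ whose smallest entry is $k$ lies inside one copy of $B_k$. It therefore contains $k$ at most three times and $k+1$ at most six times. In particular, its endpoints differ at level $k$. This proves the first claim.

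Suppose that a flip at level $k$ takes $a^t$ to a profile at distance less than $4^{-k-1}$ from $a^{t'}$. Then, among levels up to $k+1$, the profiles $a^t$ and $a^{t'}$ differ only in the flipped agent. So the segment between them has smallest entry $k$ and contains it exactly once. A level repeats its state only after a multiple of eight flips, so the segment does not contain $k+1$. Consecutive entries of $B_1$ differ by exactly one. Hence the segment is a single step. ∎

**Theorem 5.2 (Formal Theorem 1.2, part (b)).** *For every $n=4d\ge8$, there are a one-state, two-action weighted MPG with $n$ agents and an initial policy with the following property. For every sequence of step sizes $\eta_j>0$, none of the first $2^{n/4}$ iterates of (PGA) is a $10^{-6}$-Nash policy.*

*Proof.* Let $\theta=1/200$ and define
$$\Phi(a)=\theta\min_t\big(\ell_t+6\,\mathrm{dist}(a,a^t)\big)-\min_t\mathrm{dist}(a,a^t).$$
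The *gain* of a flip at level $k$ is $4^k$ times the resulting change in $\Phi$. All gains lie in $[-2,2]$. So (4), with $w_i=2\cdot4^{-k}$ at level $k$, defines a weighted MPG in which reward differences are half the gains.

By Lemma 5.1, $\Phi(a^t)=\theta\ell_t$. At a profile on the path, the forward flip has gain $\theta$ and the backward flip has gain $-\theta$. Every other flip has gain at most $6\theta-1/4\le-1/8$. An update of (PGA) adds $\eta_j/4$ times the expected gain of a flip to the probability of the resulting action, and clips to $[0,1]$.

Say that a policy is in *stage $t<T$* if:

- all agents other than $i_t$ and $i_{t+1}$ play as in $a^t$;
- agents $i_t$ and $i_{t+1}$ differ from $a^t$ with probabilities $u$ and $z$, respectively;
- $z\le19/20$, and either $u=0$ or $u+z\le1/20$.

For $t=0$ there is no agent $i_t$, and we put $u=0$. The initial policy is $a^0$.

In stage $t$, the expected gain of $i_t$ toward $a^t$ is at least $\theta$. The expected gain of $i_{t+1}$ toward $a^{t+1}$ lies in $[\theta-3u,\theta]$. Any other agent has expected gain at most $-19/160+2/20<0$ if $u>0$, and at most $-1/160+\theta<0$ if $u=0$. So the other agents do not move, and the new probabilities satisfy
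$$u'\le\max\{0,u-\eta_j\theta/4\},\qquad z'\le z+\eta_j\theta/4.$$
If $u'>0$, then $u'+z'\le1/20$ and the stage is unchanged. If $u'=0$, the stage is unchanged unless $z'>19/20$. In that case it becomes $t+1$, provided $t+1<T$. Thus each of the first $T$ iterates is in some stage.

Finally, consider a policy in stage $t$. If $u\ge\theta/8$, agent $i_t$ can raise its reward by at least $\theta^2/16$. Otherwise agent $i_{t+1}$ can raise its reward by at least $\theta/80$. Both numbers exceed $10^{-6}$. ∎

## 6 Further Discussion and Conclusions

The convergence guarantee of [11] for weighted MPGs cannot be made polynomial uniformly in the weights. The obstacle is informational, and it is present with one state and constant accuracy. A weighted potential nevertheless reduces the query complexity from $2^{\Theta(n)}$ to $2^{\Theta(\sqrt n)}$, a saving that policy gradient does not achieve from every initial policy.

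**Open questions.**

**Independent Learning.** The algorithm of Section 3 is centralized. Can independent agents that observe only their own rewards attain the same exponent?

**Computational Complexity.** Our hard games are specified by exponentially many random keys. For weighted potential games with a succinct description, is finding a mixed equilibrium of constant accuracy CLS-hard?

**Few Agents with Many Actions.** The two bounds match when $n\gtrsim\log^2\!A\,\log(1/\epsilon)$. We have not determined the query complexity for all smaller $n$.

## A Omitted Materials: Section 3

We remove the assumption that the weights are known. Call a deterministic profile $\pi$ *evaluated* if $(s,\pi(s))$ has been queried for every state $s$. Let $\mathcal W$ be the set of vectors $\hat w\in\mathbb R^n$ for which some function $\hat\varphi$ on the evaluated profiles satisfies
$$\hat\varphi(\pi')-\hat\varphi(\pi)=\tfrac{1-\gamma}2\,\hat w_i\big(V^i_\rho(\pi')-V^i_\rho(\pi)\big)$$
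whenever $\pi$ and $\pi'$ differ only in agent $i$. This is a linear subspace. It contains the true weights, and it can only shrink as queries are made.

Choose a positive vector $\hat w\in\mathcal W$ and run $\mathrm{Solve}$ with it. The query count in Theorem 3.3 holds for any positive vector.

Whenever a call returns, also evaluate the profiles obtained by resetting its output to its input one agent at a time, in increasing order of $\hat w_i$. A call at an idle scale has the same input and output as the call it makes. So this costs at most $nS$ further queries for each call at a scale that is not idle.

Suppose that the top call returns and that $\hat w$ still belongs to $\mathcal W$. Then the proof of Lemma 3.1 applies to $\hat\varphi$. Indeed, it involves only evaluated profiles, and its use of (1) is along one of the added paths. The top call therefore raises $\hat\varphi$ by more than $\sum_i\hat w_i$. Its own added path shows that this is impossible.

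Thus every run either finds an $\epsilon$-Nash policy or lowers the dimension of $\mathcal W$. At most $n$ runs are needed. ∎

## B Omitted Materials: Section 4

*Proof of Lemma 4.2.* A bar denotes expectation under the given mixed profile.

**Discarding distant keys.** Call key $j$ a *candidate* if $D_j<1/8$. By separation, each register has at most one candidate.

Consider the event that some key other than a candidate has $h_j>0$ at the sampled profile or at one of its unilateral deviations. By Hoeffding's inequality, this event has probability at most $(b+2)e^{-m/512}\le L^{-8}$. Replace $h_j$ and $\chi_j$ by zero for all keys that are not candidates. By Lemma 4.1, the equilibrium hypothesis still holds with $L^{-5}$ in place of $L^{-6}$. We use these modified functions until the last paragraph of the proof.

**Forces on the registers.** For a key $j$ and a function $f$, define
$$P_jf=\sum_{i}\mathbb E\big[f(s_{j,i},a_{-i})-f(a)\big],$$
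where $i$ ranges over the register of key $j$. Say that *the force on key $j$ is at least $F$* if $P_jG\ge FD_j$. We use four facts.

- **(F1)** A force of at least $L^{-2}$ locks the key. This follows from $P_jG\le L^{-5}$.
- **(F2)** We have $P_jy_j=D_j$. If $f$ is $C$-Lipschitz, then $|P_jf|\le CD_j$.
- **(F3)** We have $P_jh_j\ge16\bar h_jD_j$. Indeed, correcting a wrong action raises $h_j$ by $16/m$ whenever $h_j$ is positive after the correction. That event is independent of the agent's own action and has probability at least $\bar h_j$.
- **(F4)** Freezing another register at a locked key changes $P_jG$ by $O(L^{-2})D_j$, by Lemma 4.1(c). The same holds, by (F2), for freezing a gate in a state that has probability at least $1-L^{-3}$.

**Incentives of the gates.** Let $p$ and $q$ be the probabilities that the two gates are on. Let $\mu_k$ be the probability that exactly $k$ gates are on. The first gate's advantage from being on is $L(\Gamma(q)+O(1/K))$, where
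$$\Gamma(q)=(1-q)(2\bar\sigma-1)+q(4\bar I-2\bar\sigma-1).$$
Consequently,
$$\Gamma(q)\ge\tfrac1{10}\ \Longrightarrow\ p\ge1-L^{-3},\qquad \Gamma(q)\le-\tfrac1{10}\ \Longrightarrow\ p\le L^{-3}. \tag{5}$$
The same holds with the gates exchanged.

Averaged over the gates, $G$ is the sum of three parts: the term $K\mu_0(y_0+y_1)$, an $O(1+K^4\mu_1)$-Lipschitz remainder, and
$$Q=\mu_1\big(L(2\sigma-1)+K^6M^-\big)+\mu_2\big(L(4I-2)+K^3M^+\big).$$
Put $\nu=K^6\mu_1+K^3\mu_2$.

If the candidates contain no pair, then $Q$ is constant. Otherwise let $t$ be the lowest such pair, and write $(x_1,x_2,x_3)=(h_t,h_{t+1},h_{t+2})$. Then
$$\begin{aligned}I&=x_2(x_1+x_3-x_1x_3),\\ M^+&=x_2\big((t+1)x_1(1-x_3)+(t+2)x_3\big),\\ M^-&=x_2\big((b+1-t)x_1+(b-t)(1-x_1)x_3\big),\end{aligned}$$
where $x_3=0$ if $t=b$. These polynomials, and $\sigma$, are multi-affine and nondecreasing on $[0,1]^3$. Differentiation gives
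$$x_2\partial_2M^\pm\ge I,\qquad x_1\partial_1M^\pm+x_3\partial_3M^\pm\ge I. \tag{6}$$
The registers are independent. So for each candidate $j$, fact (F3) gives
$$P_jQ=\frac{\partial Q}{\partial h_j}(\bar h)\,P_jh_j\ \ge\ 16\,\bar h_j\frac{\partial Q}{\partial h_j}(\bar h)\,D_j\ \ge\ 0. \tag{7}$$

**Step 1: If $\nu<K^2$, then pair $0$ is locked.** In this case $K^4\mu_1\le1$ and $p,q\le1-\mu_0\le1/K$. If keys $0$ and $1$ are both candidates, then $P_0Q,P_1Q\ge0$ by (7). Otherwise $\sigma=0$, so (5) gives $p,q\le L^{-3}$, and $Q$ is $O(L^{-2})$-Lipschitz. In both cases, the force on keys $0$ and $1$ is at least $K\mu_0-O(1)\ge1$.

**Step 2: Some pair is locked.** If $\bar I<1/8$, then $\bar\sigma\le\bar I$ gives $\Gamma\le-1/2$ on $[0,1]$. By (5) we get $\nu<K^2$, and Step 1 applies.

It remains to consider $\bar I\ge1/8$ and $\nu\ge K^2$. By (6) and (7), we have $P_jQ\ge8\nu\bar ID_j\ge\nu D_j$ for $j=t+1$ and for at least one $j\in\{t,t+2\}$. The other two parts of $G$ have Lipschitz constant $O(K+K^4\mu_1)=O(\nu/K)$. Hence these two consecutive keys are locked.

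**Step 3: Both gates are on with probability at least $1-L^{-3}$.** By Step 2, $\bar I\ge1-32L^{-3}$. Thus
$$\Gamma(q)=4q-1+2\bar\sigma(1-2q)+O(L^{-3}).$$
This is at least $1-O(L^{-3})$ if $q\ge1/2$ or if pair $0$ is locked. So (5) gives the claim unless $p,q<1/2$ and pair $0$ is not locked.

Suppose, for a contradiction, that we are in this remaining case. Then $\nu\ge K^2$ by Step 1. Also, $\mu_0\ge1/4$ and $\mu_1\ge\max\{p,q\}\ge\mu_2$.

Let $t\ge1$ now denote the lowest locked pair, and freeze its two registers using (F4). The free register holds key $t-1$. As functions of this register,
$$I=1,\qquad M^+=t+1+h_{t+2},\qquad M^-=b+1-t+h_{t-1},\qquad Y=(1-h_{t-1})y_{t-1}+\kappa h_{t-1},$$
for a constant $\kappa\in[0,1]$. Moreover, $\sigma=h_0$ if $t=1$, and $\sigma=0$ if $t\ge2$. The function $K^6M^-+K^4Y$ depends only on $y_{t-1}$, and its slope is everywhere at least $K^4$.

If $t=1$, the force on key $0$ is therefore at least
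$$K^4\mu_1-O(K^3\mu_2)+K\mu_0-O(1)\ge1.$$

If $t\ge2$, then $\bar\sigma=0$, because keys $0$ and $1$ cannot both be candidates. If $p,q\le1/5$, then (5) would give $p,q\le L^{-3}$, contrary to $\nu\ge K^2$. So $\mu_1\ge1/5$, and the force on key $t-1$ is at least $K^4/5-O(K^3)\ge1$.

In both cases pair $t-1$ is locked. This contradicts the choice of $t$.

**Step 4: The highest locked pair has the required properties.** Let $t$ be this pair, and suppose first that $t<b$. Freeze its two registers and both gates. Write $y,h,\chi$ for the functions of key $t+2$. Then
$$G=\text{constant}+\beta_ty+K^3h+\chi\cdot(\kappa-\alpha_t-\beta_ty)$$
for a constant $\kappa\in[0,1]$. As a function of $y$, the last term has slope at least $-4$ times the slope of $h$. By (F2), (F3) and (F4), the force on key $t+2$ is at least $\beta_t+\bar h_{t+2}-O(L^{-2})$.

This key is not locked, so $\beta_t+\bar h_{t+2}=O(L^{-2})$. In particular, $\beta_t<1/(10L)$. We also obtain $D_{t+2}\ge1/18$. For a candidate this follows from $\bar h_{t+2}\ge1-16D_{t+2}$, and for any other key it holds by definition.

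Finally, return to the unmodified functions. We have $\chi_j=1$ when $1-y_j\le1/48$, and $\chi_j=0$ when $1-y_j\ge1/24$. Hence $c_t=1$ unless one of $y_t$, $y_{t+1}$ and, when $t<b$, $y_{t+2}$ deviates from its mean by at least $1/72$ in the unfavorable direction. By Hoeffding's inequality, this has probability at most $3e^{-m/2592}$. ∎
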